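\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bf Prediction out-of-sample with unknown design covariance: equivalence to the normal means problem and optimal shrinkage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\Large\bf Abstract}
\medskip

We consider a Gaussian linear model with random design, bounded signal-to-noise ratio and any number of ordered regressors, whose covariance matrix is completely unknown. We show that, in large samples, linear prediction out-of-sample is a normal means problem. Take any set of values for the sequential partial correlations between response and regressors, and any target for the conditional mean-squared prediction error. The target can be met asymptotically in probability, uniformly over that set and over all design covariances, if and only if an explicit bound on a weighted squared error can be met in the same sense when estimating the means of $n$ independent normal variables with unit variance. From this we obtain the best prediction error that can be guaranteed for each limiting configuration of the partial correlations. Its reciprocal is an integral, over relative model size, of the Fisher information of the local distribution of the sequential $t$-statistics, divided by the residual variance. A single predictor attains this error for all configurations and yields asymptotically valid prediction intervals of the corresponding length. Block James--Stein shrinkage in nested models with $o(n)$ possible block boundaries can be worse by a factor arbitrarily close to two.

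\bigskip
\noindent{\bf Keywords:} prediction out-of-sample, random design, normal means, empirical Bayes, block James--Stein estimator

\noindent{\bf AMS subject classifications:} 62M20, 62J07, 62C20

\section{Introduction}

We ask how well a response can be predicted out-of-sample when the number of regressors is comparable to the sample size $n$, or larger, and nothing is known about their covariance matrix. Leeb (2008, 2009) fits candidate models by least squares, and Leeb and Senitschnig (2018) fit them by block James--Stein shrinkage. These papers select a model that is nearly as good as the best candidate and attach a prediction interval to it. Their guarantees are relative to the candidates. They do not say whether James--Stein is the right way to shrink, or what error no method can improve on. We answer both questions as $n\to\infty$, for Gaussian data with bounded signal-to-noise ratio, regressors that come in a given order, and predictors that are linear in the new regressors.

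Let $\sigma^2(k)$ be the variance of the response given the first $k$ regressors. The $t$-statistic for adding the $k$-th regressor is roughly normal with some mean $\mu_k$. We show that estimators $\hat\mu$ of these means correspond to predictors with conditional mean-squared error $\rho^2$, where
\begin{equation}\label{master}
\frac1{\rho^2}\quad\text{corresponds to}\quad\frac1n\sum_{k=1}^n\frac{1-(\hat\mu_k-\mu_k)^2}{\sigma^2(k-1)} .
\end{equation}
Every asymptotic guarantee for the right-hand side in the normal means model can be turned into the same guarantee for the left-hand side, uniformly over the design covariance, and conversely. No regularity is required of the estimators or of the parameter sets. The correspondence holds in a regime where neither the regression coefficients nor the design covariance can be estimated consistently.

Shrinkage under random design goes back to Stein (1960) and Baranchik (1973); see Huber and Leeb (2013) for its conditional performance. The closest optimality result known to us is that of Dicker (2013). He shows that a James--Stein estimator is asymptotically best among predictors that are equivariant under all linear transformations of the regressors, and that such predictors are useless with more regressors than observations. Ando and Komaki (2023) and Chen, Jiang and Zhang (2026) compute the out-of-sample risk of averages of least-squares fits in proportional dimension. For in-sample loss, orthogonalizing the regressors gives a sequence model at once; see, e.g., Peng, Li and Yang (2023). Out-of-sample this argument fails, because the orthogonalized regressors are far from orthogonal in the population. Dicker (2012) relates isotropic designs to a non-Gaussian sequence model. The asymptotic equivalence of Brown, Cai, Low and Zhang (2002) for random designs concerns smooth, consistently estimable regression functions. Empirical Bayes methods for regression are studied by Knox, Stock and Watson (2001) for orthonormal regressors, and by Han and Zhang (2026) for coefficients drawn from a common prior.

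Several of our tools are classical. The reduction by the triangular group is the Hunt--Stein argument, as used by James and Stein (1961) for covariance matrices and by Giri and Kiefer (1964) for the $R^2$-test. The last step of our predictor is a form of stacking (Breiman, 1996). On the normal means side we follow the compound decision idea of Robbins (1951); see also Jiang and Zhang (2009). Our contribution is the two-way correspondence \eqref{master} and its consequences.

Section~\ref{sec:frame} describes the two problems and states their equivalence. Section~\ref{sec:opt} determines the optimal shrinkage and compares it with block James--Stein shrinkage. Section~\ref{sec:inf} treats prediction intervals. The proofs are in the appendices.

\section{Framework}\label{sec:frame}

A data-generating process is a centered, non-degenerate Gaussian law of $(y,x)$, where $x=(x_1,\dots,x_p)'$. The dimension $p=p_n$ is finite but may grow at any rate; unobserved regressors are part of the error. We assume $p\ge n$. This loses nothing: one can append independent noise regressors, and deleting their coefficients afterwards cannot increase the prediction error.

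The training sample $(Y,X)$ consists of $n$ independent copies of $(y,x)$, and $(y^{(0)},x^{(0)})$ is one more copy. For an estimator $\hat\beta$ with values in $\R^p$, put
\[
\rho^2(\hat\beta)=\E\big[(y^{(0)}-\hat\beta'x^{(0)})^2\,\big|\,\hat\beta\,\big],\qquad
\Lambda(\hat\beta)=\frac{\Var(y)}{\rho^2(\hat\beta)} .
\]
We call $\Lambda$ the \emph{precision}; the zero predictor has precision one. All estimators may be randomized.

Let $\sigma^2(k)=\Var(y\mid x_1,\dots,x_k)$, and let $\pi_k$ be the partial correlation of $y$ and $x_k$ given $x_1,\dots,x_{k-1}$. Define
\[
\theta_k=\frac{\pi_k}{\sqrt{1-\pi_k^2}},\qquad
w_k=\frac{\Var(y)}{\sigma^2(k-1)}=\prod_{j<k}(1+\theta_j^2).
\]
The vector $\theta\in\R^p$, the variance of $y$ and the covariance matrix of $x$ vary freely and together determine the process. Any assumption about the population $R^2$ of the nested models is an assumption about $\theta$ alone. For $d>1$ let $\Theta(d)=\{\theta:\prod_{k\le p}(1+\theta_k^2)\le d\}$. This is the signal-to-noise condition $\Var(y)/\sigma^2(p)\le d$.

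In the associated \emph{normal means problem} one observes
\begin{equation}\label{seq}
\zeta\sim N(\mu,I_n),\qquad \mu_k=\sqrt{n-k}\;\theta_k\quad(1\le k\le n).
\end{equation}
An estimate $\hat\mu$ is judged by its \emph{gain}
\[
G(\hat\mu)=\frac1n\sum_{k=1}^n w_k\big[1-(\hat\mu_k-\mu_k)^2\big].
\]

\begin{theorem}\label{th:eq}
Fix $d>1$. For each $n$, let $\Theta_n\subseteq\Theta(d)$ be any non-empty set and $\lambda_n:\Theta_n\to[1,d]$ any function. The following statements are equivalent.
\begin{itemize}
\item[(a)] There are estimators $\hat\beta_n$ such that, for every $\eps>0$,
\[
\sup\;\P\big(\Lambda(\hat\beta_n)<\lambda_n(\theta)-\eps\big)\to0,
\]
where the supremum is over all data-generating processes with $\theta\in\Theta_n$.
\item[(b)] There are estimators $\hat\mu_n$ in model \eqref{seq} such that, for every $\eps>0$,
\[
\sup_{\theta\in\Theta_n}\P\big(G(\hat\mu_n)<\lambda_n(\theta)-\eps\big)\to0 .
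\]
\end{itemize}
\end{theorem}

With constant $\lambda_n$ the theorem identifies minimax values. With general $\lambda_n$ it transfers oracle inequalities and adaptation results, and also the impossibility of such results. As a check, the rule that keeps $\zeta_1,\dots,\zeta_k$ and sets the rest to zero has expected gain $w_{k+1}(1-k/n)$. This corresponds to the familiar error $\sigma^2(k)\,n/(n-k)$ of least squares. Taking $\Theta_n$ to be a single point isolates the cost of the unknown covariance.

\begin{cor}\label{cor:harm}
If $\Theta_n$ consists of one point of $\Theta(d)$, then (a) holds if and only if $\limsup_n(\lambda_n-n^{-1}\sum_{k\le n}w_k)\le0$.
\end{cor}

So even if all partial correlations are known, the best error that can be guaranteed is the harmonic mean of $\sigma^2(0),\dots,\sigma^2(n-1)$. Regressors after the $n$-th cannot improve any guarantee of type (a), however much they explain.

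The implication from (b) to (a) is constructive. Take finitely many rules $\hat\mu^{(1)},\dots,\hat\mu^{(H)}$, small numbers $\delta,\kappa>0$ and a large integer $\ell$. Put $N=n-\ell$ and $K=\lfloor(1-\delta)N\rfloor$. Steps 1--3 use only the first $N$ observations.
\begin{enumerate}
\item Let $Q_1,\dots,Q_N$ be the Gram--Schmidt orthonormalization of the first $N$ columns of $X$. Let $c_k=Q_k'Y$, and let $r_k^2$ be the residual sum of squares for the first $k$ regressors. For $k<N$ put
\[
T_k=\sqrt{N-k}\,\frac{c_k}{r_k},\qquad \hat w_k=\frac{(N-k+1)\,r_0^2}{N\,r_{k-1}^2}.
\]
Extend $(T_1,\dots,T_{N-1})$ to an $n$-vector $\tilde T$ by independent standard normals.
\item For $h\in\R^K$, let $\beta(h)$ be the coefficient vector on the first $K$ regressors with fitted values $\sum_k h_kQ_k$. Compute $\beta(h^{(i)})$ for $i\le H$, where $h^{(i)}_k=(N-k)\,\hat w_k^{1/2}\,\hat\mu^{(i)}_k(\tilde T)$.
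\item Cut $\{1,\dots,K\}$ into consecutive blocks. Each block $I$ is made as long as possible subject to $\sum_{k\in I}c_k^2\le\kappa r_0^2$; it is a singleton if its first index already violates this bound. For each block, compute the least-squares estimator of the nested model that ends with that block.
\item In the last $\ell$ observations, regress $y$ on the predictors from steps 2 and 3. Let $\hat\beta$ be the resulting estimator and $\hat\rho^2$ the unbiased variance estimator of this regression.
\end{enumerate}
Two consecutive blocks together violate the bound in step 3, so there are at most $2/\kappa+1$ blocks.

\section{Optimal shrinkage}\label{sec:opt}

Consider a sequence of processes with $\theta\in\Theta(d)$ for some fixed $d$. We say that it has the \emph{limit} $(w,F)$ if
\begin{itemize}
\item $w:[0,1)\to[1,\infty)$ is nondecreasing and right-continuous, and $w_{\lceil sn\rceil}\to w(s)$ at each continuity point $s>0$; and
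\item $F=(F_s)$ is a measurable family of distributions on $\R$, and the empirical distribution of the points $(k/n,\mu_k)$, $k\le n$, converges weakly to $ds\,F_s(d\mu)$.
\end{itemize}
Since $\sum_k\mu_k^2\le nd$ and the $w_k$ are monotone, every such sequence has a subsequence with a limit. Write $m_2$ for the second moment. We call $(w,F)$ \emph{admissible} if $w$ is bounded and
\begin{equation}\label{adm}
s\mapsto\log w(s)-\int_0^s\frac{m_2(F_t)}{1-t}\,dt\quad\text{is nondecreasing.}
\end{equation}
Appendix~\ref{app:opt} shows that the limits are exactly the admissible pairs. The slack in \eqref{adm} comes from a vanishing fraction of large $\mu_k$.

For a distribution $F_s$, let $f_s$ be the density of $F_s*N(0,1)$. It describes the $t$-statistics with index near $sn$. Let $\mathcal I(F_s)=\int f_s'^2/f_s\in(0,1]$ be its Fisher information, and put
\[
\Phi(w,F)=\int_0^1 w(s)\,\mathcal I(F_s)\,ds .
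\]

\begin{theorem}\label{th:opt}
(i) There is a sequence of estimators $\hat\beta^*_n$, not depending on $d$, $w$ or $F$, such that $\Lambda(\hat\beta_n^*)\ge\Phi(w,F)-o_P(1)$ along every sequence of processes with limit $(w,F)$.

(ii) Let $(w,F)$ be admissible, let $\hat\beta_n$ be any estimators, and let $\eps>0$. There is a sequence of processes with limit $(w,F)$ along which
\[
\P\big(\Lambda(\hat\beta_n)\ge\Phi(w,F)+\eps\big)\to0 .
\]
\end{theorem}

Thus $\Var(y)/\Phi(w,F)$ is the best error that can be guaranteed with knowledge of the limit, and $\hat\beta_n^*$ guarantees it without that knowledge. In particular, $\hat\beta^*_n$ is asymptotically minimax, in probability, for every class that is specified by a set of limits.

To compare with linear shrinkage, let $w'$ be the almost everywhere derivative of $w$, and put
\[
\Phi_0(w)=\int_0^1\frac{w(s)^2}{w(s)+(1-s)w'(s)}\,ds .
\]

\begin{cor}\label{cor:js}
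(i) For admissible $(w,F)$,
\[
\Phi_0(w)\le\Phi(w,F)\le\int_0^1w(s)\,ds\le2\Phi_0(w).
\]
The first inequality is strict unless $F_s=N(0,(1-s)w'(s)/w(s))$ for almost all $s$.

(ii) Let $\mathcal K_n$ be non-random sets of $o(n)$ indices. Suppose that the law of $\Lambda(\hat\beta_n)$ depends on the process only through $\sigma^2(k)/\Var(y)$, $k\in\mathcal K_n$. Then for each bounded, nondecreasing, right-continuous $w\ge1$ and each $\eps>0$, there is a sequence of processes along which, with probability tending to one,
\[
\Lambda(\hat\beta_n)\le\Phi_0(w)+\eps\qquad\text{and}\qquad\Lambda(\hat\beta_n^*)\ge\int_0^1w(s)\,ds-\eps .
\]
The assumption holds for the selected block James--Stein estimator of Leeb and Senitschnig (2018) if its candidate models and their first blocks are of the form $\{1,\dots,k\}$ with $k\in\mathcal K_n$.
\end{cor}

For $w(s)=\min\{1/(1-s),d\}$ we have $\Phi_0(w)=1+\frac12\log d$ and $\int w=1+\log d$. So the factor two in (i) is sharp, and block James--Stein shrinkage can lose a factor arbitrarily close to two.

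\section{Statistical inference}\label{sec:inf}

Fix $\alpha\in(0,1)$, and let $q$ be the $1-\alpha/2$ quantile of the standard normal law. We consider intervals $\hat\beta_n'x^{(0)}\pm b_n$, where $\hat\beta_n$ and $b_n$ are computed from the training sample. They are \emph{asymptotically valid} if their coverage probability given $(\hat\beta_n,b_n)$ is at least $1-\alpha-o_P(1)$.

\begin{cor}\label{cor:pi}
(i) Statements (a) and (b) of Theorem~\ref{th:eq} hold if and only if there are intervals that, uniformly over the processes with $\theta\in\Theta_n$, are asymptotically valid and satisfy $b_n\le(1+o_P(1))\,q\sqrt{\Var(y)/\lambda_n(\theta)}$.

(ii) Let $\hat\rho_n^2$ be the variance estimator that accompanies $\hat\beta_n^*$. For every $d$, the interval $\hat\beta_n^{*\prime}x^{(0)}\pm q\hat\rho_n$ has conditional coverage $1-\alpha+o_P(1)$, uniformly over the processes with $\theta\in\Theta(d)$. Along each sequence with limit $(w,F)$, its half-length is at most $(1+o_P(1))\,q\sqrt{\Var(y)/\Phi(w,F)}$.

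(iii) Let intervals be asymptotically valid along all sequences with a given admissible limit $(w,F)$, and let $\eps>0$. Then along one of these sequences, $b_n\ge q\sqrt{\Var(y)/(\Phi(w,F)+\eps)}$ with probability tending to one.
\end{cor}

The interval in (ii) is therefore short in comparison with all intervals of this form, not only with those from a given collection of candidate models.

\section{Conclusion}

For ordered Gaussian regressors with unrestricted covariance and bounded signal-to-noise ratio, the asymptotic guarantees available for linear prediction are exactly those available in the normal means problem. The unknown covariance replaces the residual variance by a harmonic mean of residual variances. The remaining loss is a weighted squared error in estimating the centers of the $t$-statistics.

The results are asymptotic and give no rates. The equivalence concerns guarantees that hold with probability tending to one; we do not claim equivalence of experiments in the sense of Le Cam. The lower bounds use arbitrarily ill-conditioned covariance matrices, so structural knowledge of the covariance, or sparsity of the regression coefficients, may allow smaller errors. We have not treated non-Gaussian data or predictors that are nonlinear in $x^{(0)}$.

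\appendix

\section{Technical details for deriving \eqref{master}}\label{app:tech}

We rescale so that $\Var(y)=1$. In Appendices A and B, all $o$- and $o_P$-terms are uniform in $p$, in $\theta\in\Theta(d)$, in the design covariance and in the estimators involved. In this appendix, $Q_k,c_k,r_k,T_k,\hat w_k$ and the blocks are computed as in Section~\ref{sec:frame} with $N=n$.

Let $\mathbb G$ be the group of upper triangular $p\times p$ matrices with positive diagonal. Regressing each $x_k$ on $x_1,\dots,x_{k-1}$ and $y$ gives
\[
x'=z'U,\qquad z_k=\gamma_ky+e_k,\qquad U\in\mathbb G,
\]
where $y,e_1,\dots,e_p$ are independent standard normals. Then $1/\sigma^2(k)=1+\sum_{j\le k}\gamma_j^2$, and $\gamma_k$ has the sign of $\pi_k$. Hence $\gamma_k=\theta_k\sqrt{w_k}$ and $|\theta|^2\le|\gamma|^2\le d-1$. Every $U\in\mathbb G$ gives a process with the same $\theta$. Write $X=ZU$. In terms of $a=U\hat\beta$,
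\begin{equation}\label{rho}
\rho^2=(1-\gamma'a)^2+|a|^2\ge1/d .
\end{equation}
For $k\le n$ put $m_k=\sqrt{w_k/n}\,\mu_k=\gamma_k\sqrt{1-k/n}$. Then $n^{-1}\sum_{k\le n}w_k=1+|m|^2$, so that
\begin{equation}\label{gain}
G(\hat\mu)=1+2m'u-|u|^2,\qquad u_k=\sqrt{w_k/n}\,\hat\mu_k .
\end{equation}

The matrix $Q=(Q_1,\dots,Q_n)$ is the same for $X$ and $Z$. Let $R\in\mathbb G$ have $Q'Z$ as its first $n$ rows and agree with the identity in the other rows. Then $Z=(Q,0)R$. For $k\le n$, project the column $Z_k$ and the vector $Y$ on the orthogonal complement of $Q_1,\dots,Q_{k-1}$. Let $A_k$ be the coordinate of the first projection in the direction of the second, and let $B_k$ be the length of the remainder; thus $B_n=0$. Then
\begin{equation}\label{rec}
R_{kk}^2=A_k^2+B_k^2,\qquad c_k=r_{k-1}A_k/R_{kk},\qquad r_k=r_{k-1}B_k/R_{kk},
\end{equation}
and $T_k=\sqrt{n-k}\,A_k/B_k$ for $k<n$. Hence $c=Q'Y$ is a function of
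\[
V=(r_0,T_1,\dots,T_{n-1},A_n).
\]

\begin{lemma}\label{lem:dist}
(i) The variables $r_0\sim\chi_n$, $B_k\sim\chi_{n-k}$ and $A_k-\gamma_kr_{k-1}\sim N(0,1)$, $k\le n$, are mutually independent. Also, $w_{k+1}r_k^2\sim\chi^2_{n-k}$.

(ii) For $j\le n$ and $j<k\le p$ we have $R_{jk}=c_j\gamma_k+e_{jk}$. The $e_{jk}$ are i.i.d.\ standard normal and independent of $(Y,Q,A,B)$.

(iii) $Q$ is uniformly distributed on the orthogonal group and independent of $V$.
\end{lemma}

\begin{proof}
Reveal $Y$ and then the columns of $Z$ one at a time. Given the past, $Z_k-\gamma_kY$ is standard normal in $\R^n$. Its coordinates along the $Q_j$ with $j<k$ are the $e_{jk}$. They are independent of its projection on the complement of these $Q_j$. The law of that projection depends on the past only through the $Q_j$. The variables $Q_k,A_k,B_k$ are functions of that projection, of $Y$ and of the earlier $Q_j$. This proves (ii) and the first part of (i). The second part of (i) is the usual law of a residual sum of squares. Multiplying $(Y,Z)$ by a fixed orthogonal matrix $O$ preserves its law, leaves $V$ unchanged and maps $Q$ to $OQ$. This proves (iii).
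\end{proof}

Consider families of laws indexed by $n\ge3$ and $\theta\in\Theta(d)$. Write $P\prec P'$ if for each $\eta>0$ there is a constant $C$, not depending on $n$ or $\theta$, such that $P(E)\le\eta+CP'(E)$ for all events $E$. This relation is transitive. It is preserved by measurable maps and by adjoining independent variables. It holds if the Kullback--Leibler divergence $\mathrm{KL}(P\|P')$ is uniformly bounded, because $P(E)\log(1/P'(E))\le \mathrm{KL}(P\|P')+\log2$.

\begin{lemma}\label{lem:cont}
Let $P$ be the law of $V$. Let $P^\circ$ be the law of $(r_0,\zeta)$, where $r_0\sim\chi_n$ is independent of $\zeta\sim N(\mu,I_n)$. Then $P\prec P^\circ$ and $P^\circ\prec P$.
\end{lemma}

\begin{proof}
Define an intermediate law $P^1$ as follows. Keep the laws of $r_0$ and the $B_k$, put $A_k=\theta_kB_k+\xi_k$ with independent standard normal $\xi_k$, and define $r_k$ by \eqref{rec}. Let $W_k=w_{k+1}r_k^2$. By the chain rule, each of the two divergences between the laws of $(r_0,A,B)$ under $P$ and $P^1$ equals
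\[
\tfrac12\sum_{k\le n}\theta_k^2\;\E\big(\sqrt{W_{k-1}}-B_k\big)^2,
\]
where $\E$ refers to the first argument of the divergence. We have $\E(\chi_\nu-\sqrt\nu)^2\le2$. So both divergences are bounded once $\E(\sqrt{W_k}-\sqrt{n-k})^2$ is bounded under both laws. Under $P$ this follows from Lemma~\ref{lem:dist}(i).

Under $P^1$ we have $W_k=r_0^2\prod_{j\le k}\Psi_j$ with independent factors
\[
\Psi_j=\frac{1+\theta_j^2}{1+(\theta_j+\tau_j)^2},\qquad\tau_j=\xi_j/B_j .
\]
Let $\nu=n-j\ge3$. The variable $\tau_j$ is symmetric with $\E\tau_j^2=1/(\nu-2)$, so $\E\Psi_j^{-1}\le(\nu-1)/(\nu-2)$. Put $f(t)=1/(1+t^2)$ and $g(t)=\E f(t+\tau_j)-f(t)$. Then $g$ is even, $g(0)=-1/(\nu+1)$, and $|g''|\le12\,\E\tau_j^2$ because $|f^{(4)}|\le24$. Therefore
\[
\E\Psi_j=1+(1+\theta_j^2)g(\theta_j)\le\frac\nu{\nu+1}+\frac{6d\theta_j^2}{\nu-2}\le\frac\nu{\nu+1}\Big(1+\frac{24d\theta_j^2}\nu\Big).
\]
For $n-k\ge3$ the products telescope, and we get
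\[
\E W_k^{-1}\le\frac1{n-k-2},\qquad \E W_k\le(n-k)e^{24d^2/(n-k)}\le n-k+C(d).
\]
By Jensen's inequality, $\E\sqrt{W_k}\ge\sqrt{n-k-2}$. Hence $\E(\sqrt{W_k}-\sqrt{n-k})^2\le C(d)+4$. For $k>n-3$ use $W_k\le dW_{n-3}$. Thus $P\prec P^1\prec P$.

Under $P^1$, the $T_k-\mu_k$ are independent Student variables with $n-k$ degrees of freedom, and $A_n$ is standard normal. The scores of $t_\nu$ and $N(0,1)$ differ by $t(t^2-1)/(\nu+t^2)$. By the Gaussian logarithmic Sobolev inequality (Gross, 1975), $\mathrm{KL}(t_\nu\|N(0,1))$ is at most half the mean square of this difference under $t_\nu$, which is $O(\nu^{-2})$. So the squared Hellinger distances are summable. By Kakutani's (1948) theorem, $\bigotimes_{\nu\ge1}t_\nu$ and $\bigotimes_{\nu\ge1}N(0,1)$ are mutually absolutely continuous. These two measures do not depend on $n$ or $\theta$. Taking marginals and shifting by $\mu$ gives $P^1\prec P^\circ\prec P^1$ for the laws of $V$.
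\end{proof}

Now fix $\delta,\kappa\in(0,1/2)$ and let $K=\lfloor(1-\delta)n\rfloor$. From here on, $C_\delta$ denotes constants that depend only on $d$ and $\delta$. Chi-square tail bounds and a union bound show that the event
\[
\mathcal A=\Big\{\max_{1\le j\le K}\Big|\frac{B_j^2}{n-j}-1\Big|\le n^{-1/4},\ \max_{0\le j\le K}\Big|\frac{w_{j+1}r_j^2}{n-j}-1\Big|\le n^{-1/4}\Big\}
\]
has probability tending to one. In particular,
\begin{equation}\label{what}
\max_{k\le K}|\hat w_k/w_k-1|=o_P(1).
\end{equation}
Let $S$ be the $K\times p$ matrix with $S_{jj}=B_j$, with $S_{jk}=e_{jk}$ for $k>j$, and with zeros below the diagonal. Let $R_1$ and $S_1$ be the leading $K\times K$ blocks of $R$ and $S$. The matrix $R_1'R_1$ is Wishart with $n$ degrees of freedom and scale matrix at least $I_K$. By Bartlett's decomposition, $S_1'S_1$ is standard Wishart with $n-1$ degrees of freedom. The smallest singular value of a standard Gaussian $n\times K$ matrix exceeds $\sqrt n-\sqrt K-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So, with probability tending to one,
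\begin{equation}\label{inv}
\|R_1^{-1}\|+\|S_1^{-1}\|\le C_\delta/\sqrt n .
\end{equation}

Let $\mathcal V\subseteq\R^K$ be spanned by the restrictions of $c$ to the blocks. Then $\{\beta(v):v\in\mathcal V\}$ is the span of the least-squares estimators in step 3. The next lemma shows that $R$ is close to $S$, whose law is free of parameters, up to this known subspace of bounded dimension.

\begin{lemma}\label{lem:mod}
For large $n$, almost surely on $\mathcal A$, every $a\in\R^p$ satisfies
\[
(Ra)_{1:K}=Sa+v+\tilde v\qquad\text{with } v\in\mathcal V \text{ and } |\tilde v|\le C_\delta\sqrt{\kappa n}\,|a| .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dist}(ii), the $j$-th coordinate of $(Ra)_{1:K}-Sa$ is
\[
(R_{jj}-B_j)a_j+c_j\sum_{k>j}\gamma_ka_k .
\]
If $\{j\}$ is a block, put the whole coordinate into $v$; note that $c_j\ne0$ almost surely. Now let $j$ lie in a longer block $I$. On $\mathcal A$ we have $r_0^2\le2n$, $B_j^2\le2n$ and $r_j^2\ge\delta n/(2d)$. By \eqref{rec},
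\[
0\le R_{jj}-B_j=B_j\Big(\sqrt{1+c_j^2/r_j^2}-1\Big)\le C_\delta\,\kappa\sqrt n .
\]
So the first term can go into $\tilde v$. Put $c_j\sum_{k>\max I}\gamma_ka_k$ into $v$. What remains is at most $|c_j|\,|\gamma|\,|a_I|$ in absolute value. The squares of these remainders sum to at most $\kappa r_0^2\,d\,|a|^2$.
\end{proof}

Let $D$ be the diagonal matrix with entries $(n-j)/\sqrt n$, $j\le K$. For $u\in\R^K$ and $b\in\R^{p-K}$, let $a(u,b)$ be the solution of $Sa=Du$ whose last $p-K$ coordinates equal $b$. Write $\gamma_{(2)}$ for the last $p-K$ coordinates of $\gamma$, and regard $\R^K$ as a subspace of $\R^n$.

\begin{lemma}\label{lem:qf}
Let $\mathcal F$ be a $\sigma$-field that contains $(Y,Q,A,B)$ and is independent of the $e_{jk}$ with $j\le K$. Let $\mathcal U\subseteq\R^K\times\R^{p-K}$ be an $\mathcal F$-measurable subspace of bounded dimension. Uniformly over unit vectors $(u,b)\in\mathcal U$,
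\[
\gamma'a(u,b)=m'u+\gamma_{(2)}'b+o_P(1),\qquad |a(u,b)|^2=|u|^2+|b|^2/\delta+o_P(1).
\]
\end{lemma}

\begin{proof}
By linearity and polarization it suffices to treat one $\mathcal F$-measurable unit vector. Condition on $\mathcal F$ and assume that $\mathcal A$ occurs. Put $a=a(u,b)$ and $s_j=\sum_{k\ge j}a_k^2$. Solving backwards, for $j=K,\dots,1$, gives
\[
a_j=g_j-\frac{\sqrt{s_{j+1}}\,\xi_j}{B_j},\qquad g_j=\frac{(n-j)u_j}{\sqrt n\,B_j}=(1+o(1))\,u_j\sqrt{1-j/n}.
\]
Here $\sqrt{s_{j+1}}\,\xi_j=\sum_{k>j}e_{jk}a_k$, so $\xi_j$ is standard normal and independent of the rows of $S$ below the $j$-th. We have $s_j\le s_{j+1}(1+2\xi_j^2/B_j^2)+2g_j^2$ and $B_j^2\ge\delta n/2$. Minkowski's inequality and iteration give $\E s_j^2\le C_\delta$ for all $j$.

The sum $\sum_{j\le K}\gamma_j(a_j-g_j)$ consists of martingale differences and has variance at most $C_\delta/n$. This proves the first claim.

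For the second, let $f_j=\prod_{i<j}(1+B_i^{-2})$. On $\mathcal A$ we have $f_j=(1+o(1))\,n/(n-j)$ uniformly in $j\le K+1$. Moreover,
\[
f_js_j-f_{j+1}s_{j+1}-f_jg_j^2=f_j\Big(\frac{s_{j+1}(\xi_j^2-1)}{B_j^2}-\frac{2g_j\sqrt{s_{j+1}}\,\xi_j}{B_j}\Big).
\]
These are martingale differences with variances at most $C_\delta(n^{-2}+g_j^2/n)$. Summing over $j$ gives $|a|^2=f_{K+1}|b|^2+\sum_jf_jg_j^2+o_P(1)$, which is the second claim.
\end{proof}

\section{Proof of Theorem~\ref{th:eq}}

\begin{prop}\label{prop:up}
Fix $d$, $H$ and $\eps>0$. There are $\delta,\kappa,\ell$ such that, for any rules $\hat\mu^{(1)},\dots,\hat\mu^{(H)}$, steps 1--4 give
\[
\Lambda(\hat\beta)\ge\max_{i\le H}G\big(\hat\mu^{(i)}(\tilde T)\big)-\eps\qquad\text{and}\qquad|\hat\rho^2/\rho^2(\hat\beta)-1|\le\eps
\]
with probability at least $1-\eps-o(1)$. Moreover, the law of $\tilde T$ is $\prec N(\mu,I_n)$.
\end{prop}

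\begin{proof}
The vector with coordinates $\sqrt{(N-k)_+}\,\theta_k$, $k\le n$, is within distance $\sqrt{\ell d}$ of $\mu$. So the last claim follows from Lemma~\ref{lem:cont} for sample size $N$.

We apply Appendix~\ref{app:tech} with sample size $N$; this changes $m$ by $o(1)$ in norm. Let $\mathcal F$ be generated by $(Y,Q,A,B)$ and all auxiliary randomization. Let $\hat\mu$ be the one of the $H$ estimates with the largest gain, and let $h$ be its vector from step 2. Let $u$ consist of the first $K$ coordinates of the vector in \eqref{gain}. Put $t=m'u/|u|$, with $t=0$ if $u=0$. The coordinates after the $K$-th contribute at most $\sum_{k>K}m_k^2\le\delta d+o(1)$ to \eqref{gain}. Hence
\begin{equation}\label{up1}
G(\hat\mu)\le1+t^2+\delta d+o(1).
\end{equation}

Let $\tilde u$ be $t/(1+t^2)$ times the unit vector in the direction $(\hat w_k^{1/2}\hat\mu_k)_{k\le K}$, with $\tilde u=0$ if $u=0$. It is $\mathcal F$-measurable, and $D\tilde u$ is a multiple of $h$. By \eqref{what}, $m'\tilde u=t^2/(1+t^2)+o_P(1)$. For $a=a(\tilde u,0)$, Lemma~\ref{lem:qf} therefore gives
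\[
(1-\gamma'a)^2+|a|^2=\frac1{1+t^2}+o_P(1).
\]
Regard $a$ as a vector in $\R^K$. By Lemma~\ref{lem:mod}, $R_1a=D\tilde u+v+\tilde v$. The estimator $\beta(D\tilde u+v)$ lies in the span of those from steps 2 and 3. Its vector in \eqref{rho} is $R_1^{-1}(D\tilde u+v)=a-R_1^{-1}\tilde v$. Let $\rho_0^2$ be the smallest error in that span. By \eqref{inv},
\begin{equation}\label{up2}
\frac1d\le\rho_0^2\le\frac1{1+t^2}+C_\delta\sqrt\kappa+o_P(1).
\end{equation}

Given the outcome of steps 1--3, step 4 is a Gaussian regression on $J\le H+2/\kappa+1$ linearly independent regressors with residual variance $\rho_0^2$. Hence
\[
\rho^2(\hat\beta)/\rho_0^2\sim1+\chi^2_J/\chi^2_{\ell-J+1},\qquad \hat\rho^2/\rho_0^2\sim\chi^2_{\ell-J}/(\ell-J),
\]
with independent chi-squares in the ratio (Leeb and Senitschnig, 2018, Lemma A.1). Choose $\delta$ small, then $\kappa$ small, then $\ell$ large, and combine \eqref{up1} and \eqref{up2}.
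\end{proof}

\begin{prop}\label{prop:down}
Fix $d$ and $\eps>0$. For any estimators $\hat\beta_n$ there are probability measures $\Pi_n$ on $\mathbb G$ and estimators $\hat\mu_n$ with the following property. Put
\[
f_n=\int\P_{\theta,U}\big(\Lambda(\hat\beta_n)\ge t\big)\,\Pi_n(dU),\qquad g_n=\P_\theta\big(G(\hat\mu_n)\ge t-2\eps\big).
\]
For each $\eta>0$ there is a constant $C$ such that, uniformly in $\theta\in\Theta(d)$ and $t\in\R$,
\[
f_n\le\eta+Cg_n+o(1),\qquad 1-g_n\le\eta+C(1-f_n)+o(1).
\]
\end{prop}

\begin{proof}
\emph{Step 1: removing the covariance.} Fix $n$. The law of $R$ is continuous in total variation as a function of $\gamma$, which ranges over a compact ball. So there is a compact set $\mathcal C\subseteq\mathbb G$ with $\P_\theta(R\notin\mathcal C)\le1/n$ for all $\theta\in\Theta(d)$. The group $\mathbb G$ is solvable and hence amenable. By Reiter's condition (see Bondar and Milnes, 1981), there is a probability measure $\Pi_n$ that is within total variation distance $1/n$ of each of its left translates by an element of $\mathcal C$.

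Draw $U\sim\Pi_n$ independently of $(Y,Z)$. Then $X=(Q,0)RU$. The law of $(Y,Z,RU)$ is within $2/n$ of that of $(Y,Z,L)$, where $L\sim\Pi_n$ is independent of $(Y,Z)$. At a cost of $2/n$ in $f_n$, we may therefore take the vector $U\hat\beta_n$ in \eqref{rho} to be
\[
a=R^{-1}h,\qquad h=L\,\hat\beta_n\big(Qc,(Q,0)L\big).
\]
Define $\mathcal W=D^{-1}\big(\mathrm{span}\{h_{1:K}\}+\mathcal V\big)$, a subspace of $\R^K$ of dimension at most $2/\kappa+2$. It is a function of $V$, $Q$, $L$ and any randomization used by $\hat\beta_n$. By Lemma~\ref{lem:dist}(iii), the last three are independent of $V$ and have known laws. Let $m_{\mathcal W}$ be the orthogonal projection of $m$ on $\mathcal W$.

\emph{Step 2: bounding the precision.} We claim that, for suitable $\delta$ and $\kappa$,
\begin{equation}\label{down}
\P\big(1+|m_{\mathcal W}|^2\ge1/\rho^2-\eps\big)\to1 .
\end{equation}
Only the case $\rho^2\le1$ needs proof, and then $|a|\le1$. Let $\mathcal F$ be generated by $(Y,Q,A,B,L)$, the randomization, and the rows of $R$ after the $K$-th. The vector $b$ of the last $p-K$ coordinates of $a$ is $\mathcal F$-measurable, because $R$ is triangular. Lemma~\ref{lem:mod} gives $Sa=Du-\tilde v$ with $u=D^{-1}(h_{1:K}-v)\in\mathcal W$. By \eqref{inv}, $|a-a(u,b)|\le C_\delta\sqrt\kappa$ with probability tending to one.

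Apply Lemma~\ref{lem:qf} to $\mathcal W\times\mathrm{span}\{b\}$. It shows that
\[
|u|^2+|b|^2/\delta\le|a|^2+C_\delta\sqrt\kappa+o_P(1).
\]
For small $\kappa$ this gives $|b|^2\le2\delta$ with probability tending to one, and therefore
\[
|\gamma'a-m'u|\le\sqrt{2d\delta}+C_\delta\sqrt\kappa+o_P(1).
\]
Choose $\delta$ and then $\kappa$ so small that $(1-m'u)^2+|u|^2\le\rho^2+\eps/d^2$ with probability tending to one. The minimum of the left-hand side over $u\in\mathcal W$ is $1/(1+|m_{\mathcal W}|^2)$. Both this number and $\rho^2$ are at least $1/d$, so \eqref{down} follows.

\emph{Step 3: the estimator in the normal means problem.} Given $\zeta$, draw an independent $\xi\sim N(0,I_n)$. With $s=n^{-1/2}$ put
\[
\zeta^{(1)}=\sqrt{1-s}\,\zeta+\sqrt s\,\xi,\qquad\zeta^{(2)}=\sqrt s\,\zeta-\sqrt{1-s}\,\xi .
\]
These vectors are independent, with laws $N(\sqrt{1-s}\,\mu,I_n)$ and $N(\sqrt s\,\mu,I_n)$. The first mean is within $s|\mu|\le\sqrt d$ of $\mu$. Draw $r_0\sim\chi_n$, $Q$ and $L$ independently, and compute $\mathcal W$ and $\hat w$ with $(r_0,\zeta^{(1)})$ in place of $V$. By Lemma~\ref{lem:cont}, the simulated law of $(\mathcal W,\hat w)$ and the law from Step 1 are related by $\prec$ in both directions. In particular, \eqref{what} holds for the simulated $\hat w$.

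Let $\hat u$ be the projection on $\mathcal W$ of the vector with coordinates $\sqrt{\hat w_k/(ns)}\,\zeta_k^{(2)}$, $k\le K$. Put $\hat\mu_k=\hat u_k\sqrt{n/\hat w_k}$ for $k\le K$ and $\hat\mu_k=0$ otherwise. Given $\mathcal W$ and $\hat w$, the vector being projected has mean $(m_k\sqrt{\hat w_k/w_k})_{k\le K}$ and independent coordinates with variances $\hat w_k/\sqrt n$. Since $\mathcal W$ has bounded dimension, $|\hat u-m_{\mathcal W}|=o_P(1)$. By \eqref{gain} and \eqref{what},
\[
G(\hat\mu)=1+|m_{\mathcal W}|^2+o_P(1).
\]
Consider the event $\{1+|m_{\mathcal W}|^2\ge t-\eps\}$. Under the law from Step 1 its probability is at least $f_n-o(1)$, by \eqref{down}. Under the simulated law its probability is at most $g_n+o(1)$. Applying $\prec$ to this event and to its complement gives the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eq} and Corollary~\ref{cor:harm}]
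Assume (b), fix $\eps$, and apply Proposition~\ref{prop:up} with $H=1$. Since the law of $\tilde T$ is $\prec N(\mu,I_n)$, the event $\{G(\hat\mu_n(\tilde T))<\lambda_n(\theta)-\eps\}$ has probability $o(1)$, uniformly on $\Theta_n$. So $\Lambda(\hat\beta)\ge\lambda_n(\theta)-2\eps$ with probability at least $1-\eps-o(1)$. Letting $\eps$ decrease to zero slowly enough with $n$ gives (a). It also gives $\hat\rho^2/\rho^2\to1$ in probability, uniformly.

Assume (a), and use the second inequality of Proposition~\ref{prop:down} with $t=\lambda_n(\theta)-\eps$. Then $f_n\to1$ uniformly on $\Theta_n$. As $\eta$ is arbitrary, $g_n\to1$ uniformly on $\Theta_n$. Letting $\eps$ decrease slowly gives (b).

The corollary follows because $G\le n^{-1}\sum_{k\le n}w_k$, with equality for $\hat\mu=\mu$.
\end{proof}

\section{Technical details for Section~\ref{sec:opt}}\label{app:opt}

Every limit is admissible. To see this, let $0<s<t<1$ be continuity points of $w$, and let $\chi:\R\to[0,1]$ be continuous with compact support. Then
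\[
\log\frac{w_{\lceil tn\rceil}}{w_{\lceil sn\rceil}}\ge\sum_{\lceil sn\rceil\le k<\lceil tn\rceil}\log\Big(1+\frac{\chi(\mu_k)\mu_k^2}{n-k}\Big)\to\int_s^t\frac{\int\chi(\mu)\mu^2F_v(d\mu)}{1-v}\,dv .
\]
Letting $\chi\uparrow1$ gives \eqref{adm}. Conversely, every admissible pair is a limit, by Theorem~\ref{th:opt}(ii).

\begin{proof}[Proof of Theorem~\ref{th:opt}(i)]
Let $\psi_1,\psi_2,\dots$ be smooth, compactly supported functions on $(0,1)\times\R$ that are dense, in the supremum norm, among the continuous compactly supported functions. Put $\hat\mu_k^{(i)}=\zeta_k+\psi_i(k/n,\zeta_k)$. The gain of this rule has variance $O(1/n)$, uniformly on $\Theta(d)$. By Stein's identity its mean is
\[
\Gamma_{n,i}=\frac1n\sum_{k\le n}w_k\,\E\big[-2\psi_i'-\psi_i^2\big](k/n,\zeta_k),
\]
where the prime denotes the derivative in the second argument.

For $j\ge2$, apply Proposition~\ref{prop:up} with $H=d=j$ and $\eps=1/j$. There are numbers $n_j\uparrow\infty$ such that, for $n\ge n_j$ and $\theta\in\Theta(j)$, the resulting estimator satisfies
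\[
\Lambda\ge\max_{i\le j}\Gamma_{n,i}-2/j\qquad\text{and}\qquad|\hat\rho^2/\rho^2-1|\le1/j
\]
with probability at least $1-2/j$. Let $\hat\beta_n^*$ be this estimator for $n_j\le n<n_{j+1}$.

Along a sequence with limit $(w,F)$, we have $\int|w_{\lceil sn\rceil}-w(s)|\,ds\to0$. Weak convergence and integration by parts then give
\[
\Gamma_{n,i}\to\iint(-2\psi_i'-\psi_i^2)\,w(s)f_s(t)\,dt\,ds=\Phi(w,F)-\iint\Big(\psi_i-\frac{f_s'}{f_s}\Big)^2w(s)f_s(t)\,dt\,ds .
\]
The $\psi_i$ are dense in $L^2$ of the finite measure $w(s)f_s(t)\,dt\,ds$. So the last integral is arbitrarily small for suitable $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}(ii)]
Let $d>\sup w$ and fix $M>1$. For $s<1-1/M$, let $F_s^M$ be the law of $\mu1\{|\mu|\le M\}$ under $F_s$. For larger $s$, let it be the point mass at zero. Put
\[
e(s)=\int_0^s\frac{m_2(F_t^M)}{1-t}\,dt,\qquad\Delta=\log w-e .
\]
By \eqref{adm}, $\Delta$ is nonnegative and nondecreasing.

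We define a prior for $\theta$. At the indices $k_i=1+i\lfloor\sqrt n\rfloor<n$, $i\ge0$, choose $\theta_{k_i}\ge0$ so that $\sum_{j\le i}\log(1+\theta_{k_j}^2)=\Delta(k_i/n)$. Let $\mathcal J$ be the set of the remaining indices below $n$. For $k\in\mathcal J$, draw the $\mu_k$ independently from
\[
\bar F_k=n\int_{(k-1)/n}^{k/n}F_s^M\,ds .
\]
Put $\theta_k=0$ for $k\ge n$.

For $k\in\mathcal J$ we have $\theta_k^2=O(1/n)$. By Kolmogorov's inequality,
\[
\sum_{j\in\mathcal J,\,j<k}\log(1+\theta_j^2)=e(k/n)+o_P(1)\quad\text{uniformly in }k\le n .
\]
Hence $\theta\in\Theta(d)$ with probability tending to one. Also, the two convergences that define the limit $(w,F^M)$ hold in probability; the second follows from the law of large numbers.

We now bound the gain of an arbitrary estimator under this prior. Drop the losses for $k\notin\mathcal J$ and truncate the remaining $\hat\mu_k$ to $[-M,M]$. This can only increase the gain. The losses are then bounded, so replacing $w_k$ by $w(k/n)$ changes the gain by $o_P(1)$. Given $\zeta$ and the randomization of the estimator, the $\mu_k$ are independent. Chebyshev's inequality, applied first conditionally and then unconditionally, gives
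\begin{align*}
\frac1n\sum_{k\in\mathcal J}w(k/n)(\hat\mu_k-\mu_k)^2&\ge\frac1n\sum_{k\in\mathcal J}w(k/n)\Var(\mu_k\mid\zeta_k)-o_P(1)\\
&=\frac1n\sum_{k\in\mathcal J}w(k/n)\big(1-\mathcal I(\bar F_k)\big)-o_P(1).
\end{align*}
The last step uses the identity $\E\Var(\mu_k\mid\zeta_k)=1-\mathcal I(\bar F_k)$ of Brown (1971). Since Fisher information is convex, we obtain $G(\hat\mu)\le\Phi(w,F^M)+o_P(1)$.

Apply the first inequality of Proposition~\ref{prop:down}, with $\eps/8$ in place of $\eps$ and with $t=\Phi(w,F^M)+\eps/2$, and average it over the prior. The average of $g_n$ tends to zero, and hence so does that of $f_n$. So we can pick $(\theta,U)$ for each $n$ such that $\theta\in\Theta(d)$, the sequence has the limit $(w,F^M)$, and $\P(\Lambda(\hat\beta_n)\ge\Phi(w,F^M)+\eps/2)\to0$.

Finally let $M\to\infty$. For fixed $s<1$, the density $f_s^M$ of $F_s^M*N(0,1)$ and its derivative converge pointwise to $f_s$ and $f_s'$. With $\phi$ the standard normal density, the Cauchy--Schwarz inequality gives
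\[
\frac{(f_s^M)'(t)^2}{f_s^M(t)}\le t^2\phi(t)+\int(t-\mu)^2\phi(t-\mu)F_s(d\mu),
\]
and the right-hand side is integrable in $t$. Dominated convergence yields $\Phi(w,F^M)\to\Phi(w,F)$. A diagonal sequence, with $M$ increasing slowly in $n$, has the limit $(w,F)$ and the required property.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:js}]
(i) Put $v=(1-s)w'$. By \eqref{adm}, $m_2(F_s)\le v/w$ for almost all $s$. The Cram\'er--Rao inequality gives $\mathcal I(F_s)\ge1/(1+m_2(F_s))\ge w/(w+v)$. Equality holds throughout exactly when $F_s=N(0,v/w)$. The second inequality follows from $\mathcal I\le1$. For the third, note that $w-w^2/(w+v)=wv/(w+v)\le(w+v)/4$ and that $\int v\le\int w$.

(ii) The pair $(w,F)$ with $F_s=N(0,v/w)$ is admissible, and $\Phi(w,F)=\Phi_0(w)$. Take the sequence that Theorem~\ref{th:opt}(ii) provides for this pair and for $\hat\beta_n$. Enlarge $\mathcal K_n$ by the multiples of $\lfloor\sqrt n\rfloor$ up to $n$. Replace $\theta$ by a vector that vanishes outside this set and gives the same $\sigma^2(k)$ for all $k$ in it. The law of $\Lambda(\hat\beta_n)$ is unchanged. The new sequence has a limit with the same $w$, in which each $F_s$ is the point mass at zero. Theorem~\ref{th:opt}(i) gives the claim for $\hat\beta_n^*$.

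It remains to check the assumption for the block James--Stein estimator. With blocks $\{1,\dots,j\}$ and $\{j+1,\dots,k\}$, it is a linear combination of the least-squares estimators for the first $j$ and the first $k$ regressors. Its coefficients and its selection criterion are functions of $r_0,r_j,r_k$ (Leeb and Senitschnig, 2018, Section 2 and Appendix A). The resulting precision does not depend on the scale of $y$ or on $U$. It is also unchanged if the $z_i$ between two consecutive elements of $\mathcal K_n$ are transformed orthogonally. Such transformations map the corresponding part of $\gamma$ to any vector of the same length. These lengths are determined by $\sigma^2(k)/\Var(y)$, $k\in\mathcal K_n$.
\end{proof}

\section{Technical details for Section~\ref{sec:inf}}

\begin{proof}[Proof of Corollary~\ref{cor:pi}]
Given $(\hat\beta_n,b_n)$, the prediction error is $N(0,\rho^2)$. So asymptotic validity is equivalent to $b_n/\rho\ge q-o_P(1)$. Valid intervals with the length bound in (i) therefore imply (a). The converse holds with $b_n=q\hat\rho$, because the estimators constructed from (b) satisfy $\hat\rho/\rho\to1$ in probability, uniformly. The same holds for $\hat\beta_n^*$, so (ii) follows from Theorem~\ref{th:opt}(i). For (iii), take the sequence from Theorem~\ref{th:opt}(ii) with $\eps/2$ in place of $\eps$.
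\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ando, R. and Komaki, F. (2023). On high-dimensional asymptotic properties of model averaging estimators. arXiv:2308.09476.

Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. \emph{Ann. Statist.} 1, 312--321.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. \emph{Z. Wahrsch. Verw. Gebiete} 57, 103--128.

Breiman, L. (1996). Stacked regressions. \emph{Mach. Learn.} 24, 49--64.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. \emph{Ann. Statist.} 30, 688--707.

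Chen, K., Jiang, D. and Zhang, X. (2026). Double descent, ensemble emergence, and large model averaging in high-dimensional multimodel prediction. arXiv:2605.13203.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces} I, 317--366. North-Holland.

Dicker, L. H. (2012). Optimal estimation and prediction for dense signals in high-dimensional linear models. arXiv:1203.4572.

Dicker, L. H. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. \emph{Electron. J. Stat.} 7, 1806--1834.

Giri, N. and Kiefer, J. (1964). Minimax character of the $R^2$-test in the simplest case. \emph{Ann. Math. Statist.} 35, 1475--1490.

Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1061--1083.

Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

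Huber, N. and Leeb, H. (2013). Shrinkage estimators for prediction out-of-sample: conditional performance. \emph{Comm. Statist. Theory Methods} 42, 1246--1264.

James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.

Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49, 214--224.

Knox, T., Stock, J. H. and Watson, M. W. (2001). Empirical Bayes forecasts of one time series using many predictors. NBER Technical Working Paper 269.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. \emph{Bernoulli} 14, 661--690.

Leeb, H. (2009). Conditional predictive inference post model selection. \emph{Ann. Statist.} 37, 2838--2876.

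Leeb, H. and Senitschnig, N. S. (2018). Prediction out-of-sample using block shrinkage estimators: model selection and predictive inference. arXiv preprint, September 2018.

Peng, J., Li, Y. and Yang, Y. (2023). On optimality of Mallows model averaging. arXiv:2309.13239.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp.}, 131--148.

Stein, C. (1960). Multiple regression. In \emph{Contributions to Probability and Statistics: Essays in Honor of Harold Hotelling}, 424--443. Stanford University Press.

\endgroup
\end{document}
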